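# ITERATIVE ALGORITHMS WITH NONCONVERGENT ANCHORS FOR ZEROS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed anchor in two resolvent iterations of Song is replaced by a sequence which need not converge. We assume that the norm is uniformly Gâteaux differentiable and that the resolvents $J_tx$ converge strongly as $t\to\infty$, as they do under Song's hypotheses. Under conditions on the parameters weaker than Song's, every relatively compact sequence of anchors produces iterates which are relatively compact in norm and asymptotic to a recursion on the zero set. For such anchors, the iterates converge strongly for all admissible operators if and only if certain weighted means of the anchors converge. Applications are given to stationary random anchors and to viscosity approximation with condensing mappings.

*Mathematics Subject Classification.* 47J25, 47H06, 47H08, 65J15.

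*Key words and phrases.* Accretive operators, Halpern iteration, variable anchors, averaging, strong convergence.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let
$$Jx=\{g\in E^*:\langle x,g\rangle=\|x\|^2=\|g\|^2\}$$
be its normalized duality mapping. An operator $A:D(A)\subset E\to2^E$ is *accretive* if, whenever $v\in Ax$ and $w\in Ay$, some $g\in J(x-y)$ satisfies $\langle v-w,g\rangle\ge0$. We write $J_r=(I+rA)^{-1}$ and $F=A^{-1}0$. We always assume that $A$ is accretive and that $C$ is a nonempty closed convex set with
$$D(A)\subset C\subset R(I+rA)\qquad\text{for all }r>0. \tag{1.1}$$
For $C=\overline{D(A)}$ this is the usual range condition. For an $m$-accretive operator one may take $C=E$.

Strongly convergent methods for finding a point of $F$ are obtained by combining the proximal point algorithm [16] with Halpern's device [8] of pulling each iterate towards an *anchor* $u$; see [4, 9, 22]. Song [18] studied the case $u_n\equiv u$ of the schemes
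$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}\big(\alpha_nu_n+(1-\alpha_n)x_n\big), \tag{1.2}$$
$$x_{n+1}=\alpha_nu_n+\beta_nx_n+(1-\alpha_n-\beta_n)J_{r_n}x_n. \tag{1.3}$$
In [18], $E$ is reflexive with a uniformly Gâteaux differentiable norm, $F\neq\emptyset$ and $C=\overline{D(A)}$. In addition, either $E$ is strictly convex or the bounded closed convex subsets of $C$ have the fixed point property for nonexpansive mappings. Strong convergence is proved when
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\liminf r_n>0,\quad r_n/r_{n+1}\to1.$$
For uniformly convex $E$, Aoyama and Toyoda [1] treated (1.3) with $\beta_n=0$ and without the last condition. See also [2] and Kohlenbach's quantitative version [10].

Variable anchors have been studied in two forms. In inexact schemes an error $e_n$ amounts to the anchor $u_n=u+e_n/\alpha_n$, and one assumes $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$; see [3, 22], and [5, 7] for recent quantitative work. In viscosity schemes $u_n=f(x_n)$, where $f$ is a contraction or a similar mapping [13, 19]. In both cases $\|u_n-u\|$ tends to zero, at least on average, for some $u$, and the result can be deduced from the constant case by the triangle inequality.

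The purpose of this paper is to describe the iterates when the anchors do not settle down. Put $\lambda_n=\alpha_n(1-\beta_n)$ for (1.2) and $\lambda_n=\alpha_n$ for (1.3). We assume that the norm is uniformly Gâteaux differentiable and that

**(R)** $F\neq\emptyset$, and the strong limit $Qx=\lim_{t\to\infty}J_tx$ exists for every $x\in C$.

Condition (R) holds in Song's setting, and it is necessary even for the result with constant anchors. Of the conditions on the parameters we drop $\liminf\beta_n>0$ and $r_n/r_{n+1}\to1$. For every relatively compact sequence of anchors, and more generally for every *tight* one in the sense of Section 2, we prove the following.

1. The sequence $\{x_n\}$ is relatively compact in norm, and $\|x_n-q_n\|\to0$, where
$$q_1\in F,\qquad q_{n+1}=Q\big(\lambda_nu_n+(1-\lambda_n)q_n\big). \tag{1.4}$$
2. If the means $m_{n+1}=(1-\lambda_n)m_n+\lambda_nu_n$ converge to $u$, then $x_n\to Qu$. Convergence of these means is necessary if the iteration is to converge for every operator satisfying (1.1) and (R).

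Theorems 3.1–3.4 of [18] follow by taking $u_n\equiv u$. To our knowledge, the two statements are new even in Hilbert space. Examples show that bounded anchors do not suffice in Hilbert space, and that the second statement fails in every nonsmooth space.

Averaging on the time scale $\sum\lambda_n$ is familiar from stochastic approximation [12]. There the steps have size $O(\lambda_n)$, whereas a resolvent step obeys no such bound. The main difficulty is therefore to prove compactness, which we do by applying Ekeland's principle on the space of compact sets of zeros.

## 2. Preliminaries and basic lemmas

Except in Example 3.6, the norm of $E$ is *uniformly Gâteaux differentiable*: for each $h$, the limit of $(\|x+th\|-\|x\|)/t$ as $t\to0$ exists uniformly in $\|x\|=1$. Then $J$ is single-valued and
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$
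Moreover, $J$ is norm-to-weak\* uniformly continuous on bounded sets [20]. Hence, for compact $S\subset E$ and fixed $D>0$,
$$\omega_S(\rho):=\sup\{|\langle h,Jx-Jy\rangle|:h\in S,\ \|x\|,\|y\|\le D,\ \|x-y\|\le\rho\}\to0\quad(\rho\to0). \tag{2.2}$$

We use the following standard consequences of accretivity [20], for $x\in C$, $p\in F$ and $r,t>0$:

(i) $J_r:C\to C$ is nonexpansive, its fixed point set is $F$, and $(x-J_rx)/r\in AJ_rx$;

(ii) $\|J_rJ_tx-J_tx\|\le(r/t)\|x-J_tx\|$;

(iii) $\|J_rx-p\|^2\le\langle x-p,J(J_rx-p)\rangle$.

Under (R) they show that $Q$ is a nonexpansive retraction of $C$ onto $F$, and that $q=Qx$ satisfies
$$\langle x-q,J(p-q)\rangle\le0\qquad\text{for all }p\in F. \tag{2.3}$$
Adding two such inequalities shows that (2.3) has at most one solution $q\in F$. Consequently
$$Q\big(\lambda x+(1-\lambda)Qx\big)=Qx\qquad(0\le\lambda\le1). \tag{2.4}$$

The first lemma goes back to Reich [15] and Takahashi and Ueda [21]. We recall the argument in order to cover exactly the hypotheses of [18].

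**Lemma 2.1.** *Let $E$ be reflexive and $F\ne\emptyset$. Suppose that $E$ is strictly convex, or that every nonempty bounded closed convex subset of $C$ has the fixed point property for nonexpansive mappings. Then* (R) *holds.*

*Proof.* Let $t_k\to\infty$, $z_k=J_{t_k}x$ and $\Phi(y)=\mu_k\|z_k-y\|^2$, where $\mu$ is a Banach limit. The minimizers of $\Phi$ on $C$ form a nonempty bounded closed convex set, which is $J_1$-invariant by (ii). This set contains a zero $q$: use the fixed point property or, in the strictly convex case, take its unique point nearest to a given zero.

Comparing $\Phi(q)$ with $\Phi(q+s(x-q))$ and letting $s\downarrow0$, we obtain $\mu_k\langle x-q,J(z_k-q)\rangle\le0$ from (2.1) and (2.2). By (iii), $\Phi(q)=0$, so a subsequence of $\{z_k\}$ converges to $q$. By (iii) again, $q$ satisfies (2.3), and hence does not depend on $\{t_k\}$. □

According to the recent preprint [14], the fixed point assumption holds in every reflexive space. None of our proofs uses that result. The next lemma is a form of Šmulyan's criterion.

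**Lemma 2.2.** *Let $a_k\in E$ and $g_k\in E^*$ satisfy $\|a_k\|\to d$, $\|g_k\|\to d$ and $\langle a_k,g_k\rangle\to d^2$. Then $\langle h,g_k-Ja_k\rangle\to0$ for every $h\in E$.*

*Proof.* For $t>0$, (2.1) gives
$$2\langle a_k+th,g_k\rangle\le\|g_k\|^2+\|a_k\|^2+2t\langle h,J(a_k+th)\rangle.$$
Thus $\limsup_k\langle h,g_k-J(a_k+th)\rangle\le0$. Let $t\downarrow0$ using (2.2), and then replace $h$ by $-h$. □

**Lemma 2.3** (Ekeland [6]). *Let $\Psi$ be a continuous nonnegative function on a nonempty complete metric space $(X,d)$, and let $\varepsilon>0$. There is $H\in X$ such that $\Psi(H')\ge\Psi(H)-\varepsilon d(H,H')$ for all $H'\in X$.*

Let $\lambda_n\in[0,1]$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, and put $s_n=\sum_{k<n}\lambda_k$. The *means* of a sequence $\{a_k\}$ of numbers or vectors are defined by
$$M_1[a_k]=0,\qquad M_{n+1}[a_k]=(1-\lambda_n)M_n[a_k]+\lambda_na_n.$$
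For $\lambda_n=1/(n+1)$ we have $M_n[a_k]=(a_1+\dots+a_{n-1})/n$. Since $\sum\lambda_n=\infty$, the means preserve limits, and $\limsup M_n[a_k]\le\limsup a_n$ for real sequences. By induction,
$$d_{n+1}\le(1-\lambda_n)d_n+\lambda_na_n\ \ (n\ge1)\quad\Longrightarrow\quad d_n\le d_1\prod_{k<n}(1-\lambda_k)+M_n[a_k]. \tag{2.5}$$

For a set $B\subset C$ and a sequence $\{u_n\}\subset C$, define
$$\chi(B)=\inf_U\sup_{x\in B}\operatorname{dist}(x,U),\qquad\tau(\{u_n\})=\inf_U\limsup_{n\to\infty}M_n[\operatorname{dist}(u_k,U)],$$
where $U$ runs over the nonempty finite subsets of $C$. Thus $\chi$ is the Hausdorff measure of noncompactness relative to $C$. We call $\{u_n\}$ *tight* if $\tau(\{u_n\})=0$. Since $\tau\le\chi$, relatively compact sequences are tight. A tight sequence may be unbounded.

## 3. The strong convergence of the iterations

From now on $x_1,u_n\in C$, $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$. For (1.3) we also require $\alpha_n+\beta_n\le1$. The conditions on the parameters are

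(P1) $\alpha_n\to0$;  (P2) $\sum\alpha_n=\infty$;  (P3) $\limsup\beta_n<1$;  (P4) $\liminf r_n>0$.

Means and tightness refer to $\lambda_n=\alpha_n(1-\beta_n)$ for (1.2) and to $\lambda_n=\alpha_n$ for (1.3).

**Theorem 3.1.** *Let $E$ have a uniformly Gâteaux differentiable norm, let $A$ be an accretive operator satisfying* (1.1) *and* (R)*, and assume* (P1)–(P4)*. Let $\{u_n\}$ be any sequence in $C$. Define $\{x_n\}$ by* (1.2) *or* (1.3)*, and $\{q_n\}$ by* (1.4)*. Then*
$$\chi(\{x_n\})\le\tau(\{u_n\}),\qquad\limsup_{n\to\infty}\|x_n-q_n\|\le2\tau(\{u_n\}).$$
*In particular, if $\{u_n\}$ is tight, then $\{x_n\}$ is relatively compact, its cluster points are zeros of $A$, and it converges if and only if $\{q_n\}$ does.*

*Proof.* We divide the argument into four steps.

**Step 1. Reduction and basic estimates.** Let $U\subset C$ be finite and let $u_n'$ be a point of $U$ nearest to $u_n$. Let $x_n'$ and $q_n'$ be generated from $x_1$ and $q_1$ with the anchors $u_n'$. By nonexpansiveness,
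$$\|x_{n+1}-x_{n+1}'\|\le(1-\lambda_n)\|x_n-x_n'\|+\lambda_n\operatorname{dist}(u_n,U),$$
and likewise for $q_n-q_n'$. By (2.5), both differences have norm at most $M_n[\operatorname{dist}(u_k,U)]$. It therefore suffices to assume that all anchors lie in a finite set $U$, and to prove that $\{x_n\}$ is relatively compact and $\|x_n-q_n\|\to0$.

Choose $D>0$ so that $K=\{x\in C:\|x-q_1\|\le D/2\}$ contains $x_1$ and $U$. The set $K$ is closed and convex, has diameter at most $D$, and is invariant under $Q$ and every $J_r$. Thus it contains all $x_n$ and $q_n$. Put $y_n=J_{r_n}x_n$. For both schemes and all $p\in F\cap K$,
$$\|x_{n+1}-\beta_nx_n-(1-\beta_n)y_n\|\le D\lambda_n,\qquad\|x_{n+1}-p\|\le\|x_n-p\|+D\lambda_n. \tag{3.1}$$

Let $w_n=\alpha_nu_n+(1-\alpha_n)x_n$ for (1.2), and $w_n=x_{n+1}$ for (1.3). In either case $w_n$ is within $D\alpha_n$ of $x_n$ or of $x_{n+1}$, and (2.1) gives
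$$\|w_n-p\|^2\le(1-\alpha_n)^2\|x_n-p\|^2+2\alpha_n\langle u_n-p,J(w_n-p)\rangle.$$
For (1.2) we also have $\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|w_n-p\|^2$. So for both schemes
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le2\lambda_n\big[\langle u_n-p,J(w_n-p)\rangle-\|x_n-p\|^2\big]+D^2\alpha_n\lambda_n. \tag{3.2}$$
Since $\lambda_n\le\alpha_n$, the same inequality holds for $\{q_n\}$, with $w_n$ replaced by $v_n=\lambda_nu_n+(1-\lambda_n)q_n$. Also $\|q_{n+1}-q_n\|\le\|v_n-q_n\|\le D\lambda_n$.

**Step 2.** *For every compact $V\subset K$ and $\varepsilon>0$ there is $L$ with the following property. In each interval of indices $[a,b]$ with $s_b-s_a\le1$, all but at most $L$ indices $n$ satisfy*
$$\|x_n-Qv\|^2\le\|x_n-v\|^2+\varepsilon\qquad\text{for all }v\in V. \tag{3.3}$$

The functions $v\mapsto\|x_n-Qv\|^2-\|x_n-v\|^2$ are $4D$-Lipschitz on $K$. By passing to a finite net, we may therefore assume $V=\{v\}$. Put $p=Qv$. If (3.3) fails at $n$, then $\langle v-p,J(x_n-p)\rangle>\varepsilon/2$ by (2.1).

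Suppose that no $L$ exists. For each $k$, take an interval as above containing $k^2+1$ indices $m_0<\dots<m_{k^2}$ at which (3.3) fails. By (3.1), the sequence $\|x_n-p\|-Ds_n$ is nonincreasing, and it drops by at most $2D$ on this interval. Hence it drops by at most $2D/k$ on some $[m_{(j-1)k},m_{jk}]$. Put $n_k=m_{jk}$. Then $n_k>k$, and after passing to a subsequence we have
$$\|x_{n_k-i}-p\|\to d\quad\text{for every }i\ge0,\qquad\langle v-p,J(x_{n_k}-p)\rangle\to\gamma>0.$$
In particular, $d>0$.

Fix $i\ge1$ and write $m=n_k-i$ and $g_k=J(x_{m+1}-p)$. By (3.1),
$$\beta_m\langle x_m-p,g_k\rangle+(1-\beta_m)\langle y_m-p,g_k\rangle\to d^2.$$
Both pairings are at most $\|x_m-p\|\|g_k\|$, which tends to $d^2$. By (P3), $\langle y_m-p,g_k\rangle\to d^2$, and so $\|y_m-p\|\to d$. Property (iii) then gives $\langle x_m-p,J(y_m-p)\rangle\to d^2$. By Lemma 2.2, both $g_k-J(y_m-p)$ and $J(y_m-p)-J(x_m-p)$ are weak\* null. Induction on $i$ now yields
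$$\langle v-p,J(y_{n_k-i}-p)\rangle\to\gamma\qquad\text{for every }i\ge1. \tag{3.4}$$

By (R) and (2.2), we can fix $t$ so large that $z=J_tv$ satisfies
$$\langle v-z,J(y-z)\rangle\ge\langle v-p,J(y-p)\rangle-\gamma/2\qquad(y\in K).$$
Since $(x_m-y_m)/r_m\in Ay_m$ and $(v-z)/t\in Az$, accretivity and (2.1) give
$$\|y_m-z\|^2\le\|x_m-z\|^2-\frac{2r_m}{t}\langle v-z,J(y_m-z)\rangle.$$
Let $c=\frac{\gamma}{2t}\liminf_n(1-\beta_n)\min\{r_n,1\}$, which is positive by (P3) and (P4). Combining the last two inequalities with (3.1), (3.4) and the convexity of $\|\cdot\|^2$, we obtain
$$\|x_{n_k-i+1}-z\|^2\le\|x_{n_k-i}-z\|^2-c$$
for each fixed $i\ge1$ and all large $k$. Summation over $1\le i\le N$, where $Nc>D^2$, gives a contradiction.

In the remaining steps we use the following notation. Fix $0<\eta<1/2$. For large $b$, let $a$ be the largest index with $s_b-s_a\ge\eta$. As $b\to\infty$,
$$a\to\infty,\qquad b-a\to\infty,\qquad s_b-s_a\to\eta.$$
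The symbol $o(1)$ refers to $b\to\infty$ with $\eta$ fixed.

**Step 3.** *The sequence $\{x_n\}$ is relatively compact, and $\operatorname{dist}(x_n,F)\to0$.*

The nonempty compact subsets of $F\cap K$ form a complete metric space under the Hausdorff distance. On this space define the continuous function
$$\Psi(H)=\limsup_{n\to\infty}\operatorname{dist}(x_n,H)^2.$$
Fix $H$, and put
$$V=(1-\eta)H+\eta U,\qquad H_\eta=Q(V),\qquad\omega=\omega_{U-H}(2D\eta).$$
The set $H_\eta$ is compact and has Hausdorff distance at most $D\eta$ from $H$. We claim that
$$(1+2\eta)\Psi(H_\eta)\le\Psi(H)+4\eta\omega+(14D^2+1)\eta^2. \tag{3.5}$$

Call an index *good* if it satisfies (3.3) for this $V$ and $\varepsilon=\eta^2$. For large $b$, Step 2 shows that all but $L$ indices in $[a,b]$ are good, where $L$ does not depend on $b$. Choose $p\in H$ nearest to $x_a$. Then choose a good $m\in[a,b]$ and a point $u\in U$ which together maximize
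$$\gamma=\langle u-p,J(x_m-p)\rangle.$$
Set $v=p+\eta(u-p)$ and $p'=Qv\in H_\eta$, so that $\|p'-p\|\le D\eta$. Since $m$ is good, (2.1) gives
$$\|x_m-p'\|^2\le\|x_m-v\|^2+\eta^2\le\|x_m-p\|^2-2\eta\gamma+2\eta\omega+\eta^2. \tag{3.6}$$

We change the reference zero at time $m$: let $p_n=p$ for $a\le n<m$, and $p_n=p'$ for $m\le n<b$. If $n$ and $n+1$ are good and $b$ is large, the maximality of $\gamma$ and the position of $w_n$ give
$$\langle u_n-p_n,J(w_n-p_n)\rangle\le\langle u_n-p,J(w_n-p_n)\rangle+D^2\eta\le\gamma+\omega+D^2\eta.$$
By (3.1), $\|x_b-p'\|\le\|x_n-p_n\|+3D\eta$ for $a\le n<b$ and large $b$. Hence
$$\|x_n-p_n\|^2\ge\|x_b-p'\|^2-6D^2\eta.$$

Now sum (3.2), with the zero $p_n$, over $a\le n<b$. There are at most $2L$ indices for which $n$ or $n+1$ is not good, and they contribute $o(1)$ because $\lambda_n\to0$. We obtain
$$(1+2\eta)\|x_b-p'\|^2\le\|x_a-p\|^2+\|x_m-p'\|^2-\|x_m-p\|^2+2\eta(\gamma+\omega+7D^2\eta)+o(1).$$
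When (3.6) is inserted, the terms containing $\gamma$ cancel. Taking the upper limit as $b\to\infty$ proves (3.5).

Given $\varepsilon>0$, choose $H$ by Lemma 2.3. Then $\Psi(H_\eta)\ge\Psi(H)-\varepsilon D\eta$ for every $\eta$. Insert this in (3.5), divide by $\eta$ and let $\eta\downarrow0$. By (2.2), $2\Psi(H)\le\varepsilon D$. Thus $\inf\Psi=0$, which implies that $\{x_n\}$ is totally bounded and that $\operatorname{dist}(x_n,F)\to0$.

**Step 4.** *We have $\|x_n-q_n\|\to0$.*

By Step 3, the set $S=U-\overline{\{x_n\}}$ is compact, and $\|x_n-Qx_n\|\le2\operatorname{dist}(x_n,F)\to0$. Applying (3.1) with the zero $Qx_a$ gives
$$\|x_n-x_a\|\le2\|x_a-Qx_a\|+D(s_b-s_a)\qquad(a\le n\le b).$$
So, for large $b$ and $a\le n<b$, the points $x_n$, $w_n$ and $p:=Qx_b$ are within $2D\eta$ of $x_a$. Likewise, $q_n$ and $v_n$ are within $2D\eta$ of $q_a$.

Put $g=J(x_a-q_a)$ and $\theta=\omega_S(4D\eta)+10D^2\eta$. Writing $u_n-q_a=(u_n-x_a)+(x_a-w_n)+(w_n-q_a)$, we find
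$$\langle u_n-q_a,J(w_n-q_a)\rangle-\|x_n-q_a\|^2\le\langle u_n-x_a,g\rangle+\theta.$$
Writing $u_n-p=(u_n-x_a)+(x_a-p)$, we find
$$\langle u_n-p,J(v_n-p)\rangle-\|q_n-p\|^2\le-\langle u_n-x_a,g\rangle-\|x_a-q_a\|^2+\theta.$$

Sum (3.2) over $a\le n<b$, once for $\{x_n\}$ with the zero $q_a$, and once for $\{q_n\}$ with the zero $p$. This follows the pattern of Bénilan's uniqueness argument for integral solutions. When the two sums are added, the terms containing $g$ cancel. Since $\|p-x_b\|=o(1)$, the result is
$$\|x_b-q_b\|^2\le(1-2\eta)\|x_a-q_a\|^2+4\eta\theta+o(1).$$
Hence $\limsup\|x_n-q_n\|^2\le2\theta$. Letting $\eta\downarrow0$ completes the proof. □

The next theorem shows that tight anchors affect the asymptotic behavior only through their means.

**Theorem 3.2.** *Let $E$, $A$ and the parameters be as in Theorem 3.1. Let $\{u_n\}\subset C$ be tight, and define $\{x_n\}$ by* (1.2) *or* (1.3)*.*

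(a) *Let $\{x_n'\}$ be generated by the same scheme from any $x_1'\in C$ and tight anchors $\{u_n'\}\subset C$. If $M_n[u_k-u_k']\to0$, then $\|x_n-x_n'\|\to0$.*

(b) *If $M_n[u_k]\to u$, then $u\in C$ and $\{x_n\}$ converges strongly to $Qu\in A^{-1}0$.*

*Proof.* Let $\{q_n\}$ and $\{q_n'\}$ be the corresponding sequences (1.4), with arbitrary initial zeros. By Theorem 3.1, part (a) follows once we show that $\|q_n-q_n'\|\to0$. Put
$$\xi_n=u_n-u_n',\qquad c_n=(1-\lambda_n)(q_n-q_n')+\lambda_n\xi_n.$$
Since $Q$ is nonexpansive, (2.1) gives
$$\|q_{n+1}-q_{n+1}'\|^2\le\|c_n\|^2\le(1-\lambda_n)\|q_n-q_n'\|^2+2\lambda_n\langle\xi_n,Jc_n\rangle.$$
By (2.5), it suffices to prove
$$\limsup_{n\to\infty}M_n[\langle\xi_k,Jc_k\rangle]\le0. \tag{3.7}$$

**Step 1.** *The sequence $\{c_n\}$ is bounded. For every $\rho>0$ there are $\eta>0$ and $N$ such that $\|c_b-c_a\|\le\rho$ whenever $N\le a\le b$ and $s_b-s_a\le\eta$.*

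We have $\|q_n-q_1\|\le M_n[\|u_k-q_1\|]$, which is bounded by tightness. If $s_b-s_a\le1/2$, then $\prod_{j=a}^{b-1}(1-\lambda_j)\ge1/2$. So for every finite $U\subset C$,
$$\sum_{k=a}^{b-1}\lambda_k\|u_k\|\le(s_b-s_a)\max_{u\in U}\|u\|+2M_b[\operatorname{dist}(u_k,U)].$$
Choosing first $U$, and then $\eta$ and $N$, makes the right side as small as we wish. In particular, $\lambda_n\|u_n\|\to0$. The same statements hold for the primed sequences. The claim follows because $\|q_{n+1}-q_n\|\le\lambda_n\|u_n-q_n\|$, likewise for $q_n'$, and $c_n-(q_n-q_n')\to0$.

**Step 2. Proof of (3.7).** Let $D>0$ bound $\|c_n\|$, and let $\varepsilon>0$. By tightness there is a finite $S\subset E$ with $\limsup M_n[\operatorname{dist}(\xi_k,S)]\le\varepsilon$. Choose $\rho$ with $\omega_S(\rho)\le\varepsilon$, and take $\eta$ from Step 1.

Let $a_1=1$, and let $a_{j+1}$ be the least index with $s_{a_{j+1}}-s_{a_j}>\eta$. Put $g_n=Jc_{a_j}$ for $a_j\le n<a_{j+1}$. For large $n$,
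$$\langle\xi_n,Jc_n-g_n\rangle\le\varepsilon+2D\operatorname{dist}(\xi_n,S). \tag{3.8}$$

Write $m_n=M_n[\xi_k]$, so that $m_n\to0$, and set $\delta_n=M_n[\langle\xi_k,g_k\rangle]-\langle m_n,g_n\rangle$. Then
$$\delta_{n+1}=(1-\lambda_n)\delta_n+\langle m_{n+1},g_n-g_{n+1}\rangle.$$
Thus $|\delta_n|\le|\delta_{a_j}|$ for $a_j\le n<a_{j+1}$, and
$$|\delta_{a_{j+1}}|\le e^{-\eta}|\delta_{a_j}|+2D\|m_{a_{j+1}}\|.$$
It follows that $\delta_n\to0$, and so $M_n[\langle\xi_k,g_k\rangle]\to0$. By (3.8), the upper limit in (3.7) is at most $(1+2D)\varepsilon$. This proves (a).

For (b), note that $M_n[1]\to1$ and $M_n[u_k]/M_n[1]\in C$ for large $n$, so $u\in C$. Take $u_n'\equiv u$ and $q_1'=Qu$. Then $q_n'\equiv Qu$ by (2.4). Hence $q_n\to Qu$, and $x_n\to Qu$ by Theorem 3.1. □

In the setting of [18] we obtain an exact criterion.

**Corollary 3.3.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be nonempty, closed and convex. Suppose that $E$ is strictly convex, or that the nonempty bounded closed convex subsets of $C$ have the fixed point property for nonexpansive mappings. Assume* (P1)–(P4)*, and let $\{u_n\}\subset C$ be tight. For each of the schemes* (1.2) *and* (1.3)*, the following are equivalent.*

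(a) *The means $M_n[u_k]$ converge strongly.*

(b) *For every accretive $A$ satisfying* (1.1) *with $0\in R(A)$, and every $x_1\in C$, the sequence $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof.* Lemma 2.1 and Theorem 3.2 show that (a) implies (b). For the converse, let $A$ be the zero operator with domain $C$. Both schemes become $x_{n+1}=(1-\lambda_n)x_n+\lambda_nu_n$, so $x_n-M_n[u_k]\to0$. □

For example, take $\lambda_n=1/(n+1)$ and $u_n=u+(\cos\sqrt n)\,h$, where $h\neq0$ and $u\pm h\in C$. Then $x_n\to Qu$. The corresponding errors $e_n=\alpha_n(u_n-u)$ are neither absolutely summable nor $o(\alpha_n)$.

**Remark 3.4.** Condition (R) cannot be weakened. Assume (P1)–(P4), and suppose that for the constant anchor $u$ one of the schemes converges to $p\in F$. Then $J_tu\to p$ as $t\to\infty$.

Otherwise there are $t_k\to\infty$ such that $z_k=J_{t_k}u$ satisfies $\|z_k-p\|\ge\varepsilon>0$. The function $\Phi(y)=\mu_k\|y-z_k\|^2$ is convex, and $\Phi(J_ry)\le\Phi(y)$ by (ii). By (iii), $\langle u-p,J(p-z_k)\rangle\le-\varepsilon^2$. Hence (2.1) and (2.2) give
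$$\Phi\big(y+\alpha(u-y)\big)\le\Phi(y)-\alpha\varepsilon^2$$
for $y$ near $p$ and small $\alpha\ge0$. For either scheme it follows that $\Phi(x_{n+1})\le\Phi(x_n)-\lambda_n\varepsilon^2$ for large $n$. This contradicts $\sum\lambda_n=\infty$.

The next two examples use (1.3) with
$$x_1=0,\qquad\alpha_n=\frac1{n+1},\qquad\beta_n=\frac{1-\alpha_n}2,\qquad r_n=1.$$
These parameters satisfy all the conditions of [18]. In both examples $T=(I+J_1)/2$ is positively homogeneous, so $z_n=nx_n$ satisfies $z_{n+1}=u_n+Tz_n$.

**Example 3.5.** *Tightness cannot be replaced by boundedness.* Regard the complex space $\ell^2$, with basis $\{e_j\}_{j\ge0}$, as a real Hilbert space. Let $A$ be the complex linear operator with $Ae_j=i\theta_je_j$, where $\theta_j=2^{-2j/3}$. Then $A$ is $m$-accretive and $F=\{0\}$. We have $Te_j=\nu_je_j$ with $\nu_j=(2+i\theta_j)/(2+2i\theta_j)$. Put $\zeta_j=\nu_j/|\nu_j|$. Then
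$$|\nu_j|=1-O(\theta_j^2),\qquad|1-\zeta_j|\sim\theta_j/2.$$

Let $u_k=\zeta_j^ke_j$ for $2^j\le k<2^{j+1}$. These are unit vectors, and their partial sums within the $j$-th block are $O(2^{2j/3})$. So $\|M_n[u_k]\|=O(n^{-1/3})$. However, the $j$-th coordinate of $x_{2^{j+1}}$ has modulus
$$2^{-j-1}\sum_{l=0}^{2^j-1}|\nu_j|^l,$$
which tends to $1/2$ because $2^j\theta_j^2\to0$. Thus $\{x_n\}$ is not relatively compact and does not approach $F$.

**Example 3.6.** *Theorem 3.2*(b) *fails in every nonsmooth space.* Let $\|e\|=1$ and let $f\ne g$ belong to $Je$. These functionals are linearly independent, so there is $h$ with $f(h)=1$ and $g(h)=-1$. The mapping $Px=\max\{f(x),g(x)\}e$ is nonexpansive, so $A=I-P$ is $m$-accretive. Direct substitution gives $J_rx=(x+rPx)/(1+r)$. Hence (R) holds on $C=E$ with $Q=P$, and $T=(3I+P)/4$.

Take $u_n=(-1)^nh$, whose means tend to $0$. Then $z_n=\sigma_ne+\delta_nh$, where
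$$\delta_{n+1}=\tfrac34\delta_n+(-1)^n,\qquad\sigma_{n+1}=\sigma_n+\tfrac14|\delta_n|.$$
Thus $|\delta_n|\to4/7$ and $x_n\to e/7$, whereas $Q0=0$.

## 4. Some applications

We first consider an anchor which is known only through dependent random samples.

**Theorem 4.1.** *Let $E$, $A$ and the deterministic parameters be as in Theorem 3.1. Assume also that $\lambda_n=O(1/n)$ and $|\lambda_{n+1}-\lambda_n|=O(\lambda_n/n)$. Let $\{u_n\}$ be a stationary ergodic sequence of Bochner integrable $C$-valued random variables. Then the sequence defined by* (1.2) *or* (1.3) *converges strongly to $Q(\mathbb Eu_1)$ almost surely.*

*Proof.* We first show that Cesàro convergence implies convergence of the means $M_n$ to the same limit. Let $S_n=\xi_1+\dots+\xi_{n-1}=o(n)$, and put $b_n=M_n[\xi_k]-\lambda_nS_n$. Then
$$b_{n+1}=(1-\lambda_n)b_n-\lambda_n^2S_n+(\lambda_n-\lambda_{n+1})S_{n+1}=(1-\lambda_n)b_n+o(\lambda_n).$$
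By (2.5), $b_n\to0$, and so $M_n[\xi_k]\to0$.

The pointwise ergodic theorem for Bochner integrable functions [11, §4.2] states that the Cesàro means of $\{u_n\}$ converge in norm to $\mathbb Eu_1$ almost surely. Hence $M_n[u_k]\to\mathbb Eu_1$ almost surely.

Since $u_1$ is integrable and essentially separably valued, there are finite sets $U_j\subset C$ with $\mathbb E\operatorname{dist}(u_1,U_j)\to0$. By Birkhoff's theorem, almost surely
$$M_n[\operatorname{dist}(u_k,U_j)]\to\mathbb E\operatorname{dist}(u_1,U_j)\qquad\text{for all }j.$$
So almost every sample path is tight, and Theorem 3.2 applies. □

Theorem 3.1 also allows the anchors to depend on the iterates. Call $f:C\to C$ *condensing* if $\chi(f(B))<\chi(B)$ for every bounded $B\subset C$ with $\chi(B)>0$. Contractions and compact mappings are condensing. The following viscosity theorem needs no Lipschitz condition.

**Theorem 4.2.** *Let $E$, $A$ and the parameters be as in Theorem 3.1. Let $f:C\to C$ be continuous and condensing. Suppose that $f(K)\subset K$, where $K=\{x\in C:\|x-p_0\|\le R\}$ and $p_0\in F$. Define $\{x_n\}$ by* (1.2) *or* (1.3) *with $x_1\in K$ and $u_n=f(x_n)$. Then $\{x_n\}$ is relatively compact and its cluster points are zeros of $A$. If, in addition,*
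$$\langle f(x)-f(y),J(x-y)\rangle<\|x-y\|^2\qquad\text{for distinct }x,y\in F\cap K, \tag{4.1}$$
*then $\{x_n\}$ converges strongly to the unique $x^*\in K$ with $x^*=Qf(x^*)$.*

*Proof.* The iterates stay in $K$. Theorem 3.1 gives
$$\chi(\{x_n\})\le\tau(\{u_n\})\le\chi(f(\{x_n\})),$$
so $\chi(\{x_n\})=0$. Thus $\{x_n\}$ and $\{u_n\}$ are relatively compact. By Theorem 3.1 again, $\|x_n-q_n\|\to0$, where $\{q_n\}\subset F\cap K$ is defined by (1.4) with $q_1=p_0$. This proves the first assertion. It also shows that $\{q_n\}$ is relatively compact and that $u_n-f(q_n)\to0$.

A fixed point of $Qf$ is obtained by the argument of Sadovskii's theorem [17]. The smallest closed convex $Qf$-invariant set $B\subset K$ containing $p_0$ satisfies $B=\overline{\operatorname{co}}(\{p_0\}\cup Qf(B))$. Hence $\chi(B)\le\chi(f(B))$, so $B$ is compact. Schauder's theorem gives $x^*=Qf(x^*)$ in $B$.

Assume (4.1), and put $d_n=q_n-x^*$ and $h_n=u_n-f(x^*)-d_n$. By (2.4), $\|d_{n+1}\|\le\|d_n+\lambda_nh_n\|$. Since $\{h_n\}$ is relatively compact, (2.1) and (2.2) give
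$$\|d_{n+1}\|^2\le\|d_n\|^2-2\lambda_n\psi(q_n)+o(\lambda_n),$$
where
$$\psi(q)=\|q-x^*\|^2-\langle f(q)-f(x^*),J(q-x^*)\rangle.$$
The function $\psi$ is continuous, and it is positive on $(F\cap K)\setminus\{x^*\}$. By compactness, for every $\varepsilon>0$ there is $c>0$ such that
$$\|d_{n+1}\|^2\le\|d_n\|^2-c\lambda_n$$
whenever $n$ is large and $\|d_n\|\ge\varepsilon$. Since $\sum\lambda_n=\infty$ and $\|d_{n+1}-d_n\|\to0$, it follows that $\limsup\|d_n\|\le\varepsilon$. Thus $x_n\to x^*$. The argument applies to every fixed point of $Qf$ in $K$, so there is only one. □

If $f$ is a contraction with coefficient $\kappa<1$, all the hypotheses on $f$ hold with
$$R=\max\{\|x_1-p_0\|,\ \|f(p_0)-p_0\|/(1-\kappa)\}.$$
Theorem 4.2 therefore contains Theorems 4.2 and 4.3 of [18].
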